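\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MLA}{\mathrm{MLA}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Tr}{Tr}

\title{One Differential Inequality Bounds the Bias of the\\ Mirror Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Mirror Langevin Algorithm (MLA) is the counterpart of mirror descent for sampling.
Li, Tao, Vempala and Wibisono (2022) proved that its Wasserstein bias at step size $h$ is $O(\sqrt h)$, assuming modified self-concordance, relative smoothness and relative strong convexity.
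Their proof feeds five lemmas into a general theorem of mean-square analysis.
We give a direct proof that fits on about a page.
One application of It\^o's formula bounds the error by the length of a step, and the triangle inequality bounds the length of a step by the error.
Together these two bounds give the theorem with the same exponential rate, a wider range of step sizes and smaller constants.
\end{abstract}

\section{Introduction}

Let $\nu \propto e^{-f}$ be a distribution on a convex set $\X \subseteq \R^d$ from which we would like to draw samples.
When $\X = \R^d$, the standard method is the Unadjusted Langevin Algorithm (ULA), which adds Gaussian noise to gradient descent on $f$.
For smooth and strongly convex $f$, its iterates approach $\nu$ exponentially fast, up to a bias that tends to zero with the step size; see~\citet{D17}, and~\citet{PW26} for a recent sharp bound.

If $\X$ has a boundary, it is often better to move in the geometry given by the Hessian of a convex function $\phi$, as mirror descent does.
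This leads to the Mirror Langevin Dynamics (MLD), whose convergence was studied by~\citet{C20}, and to its Euler discretization, the Mirror Langevin Algorithm (MLA) of~\citet{ZPFP20}.
The noise now depends on the position, and this makes the discretization harder to control.
The error bound of~\citet{ZPFP20} contains a term that persists as the step size $h$ tends to zero.
\citet{AC21} obtained a vanishing bias for a different scheme, in which the noise is simulated exactly.

\citet{LTVW22} then showed that the bias of MLA itself is $O(\sqrt h)$.
They prove a contraction bound, a deviation bound and a growth bound for MLD, and estimate the local weak and strong errors of MLA.
These five lemmas verify the hypotheses of a local-to-global theorem of~\citet{LZT22}, which builds on~\citet{LWME19}.

In this paper we prove the theorem of~\citet{LTVW22} without these ingredients.
We run MLA next to a stationary copy of MLD and follow two numbers: the distance $u(t)$ between the two processes, and the largest distance $\delta$ that MLA travels within one step.
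They satisfy
\[
u(t) \le e^{-\beta t} u(0) + K\delta
\qquad\text{and}\qquad
\delta \le \eta \,\big(\text{constant} + \textstyle\sup_t u(t)\big),
\]
where $\beta$ and $K$ do not depend on $h$, and $\eta$ is of order $\sqrt h$.
Once $K\eta \le \frac12$, substituting the first inequality into the second gives $\delta = O(\sqrt h)$.
The first inequality is then the result (Theorem~\ref{Thm:Main}).

\section{Algorithm and Set-Up}

\subsection{Target and mirror map}

We keep the setting of~\citet{LTVW22}.
The function $f$ is differentiable on $\X$, which we may take to be open.
The function $\phi \colon \X \to \R$ is twice differentiable and of Legendre type, with $\nabla^2\phi \succ 0$.
The {\em mirror map} $\nabla\phi$ is a bijection from $\X$ onto $\R^d$, and its inverse is the gradient of the convex conjugate $\phi^*$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.
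For a random vector $Z$ we put $\Lt{Z} = (\E\|Z\|^2)^{1/2}$, and likewise for a random matrix with $\|\cdot\|_{\HS}$.

\subsection{Mirror Langevin Algorithm in the dual space}

For $y = \nabla\phi(x)$, let $g(y) = \nabla f(x)$, and let $A(y)$ be a chosen square root of the Hessian, so that $A(y)A(y)^\top = \nabla^2\phi(x)$.
The {\bf Mirror Langevin Algorithm} with step size $h > 0$ outputs $x_k = \nabla\phi^*(y_k)$, where $y_0 = \nabla\phi(x_0)$ and
\begin{equation}\label{Eq:MLA}
y_{k+1} = y_k - h\, g(y_k) + \sqrt{2h}\, A(y_k)\, z_k
\end{equation}
with independent $z_k \sim \N(0,I)$.
This is the Euler scheme for the {\bf Mirror Langevin Dynamics}
\begin{equation}\label{Eq:MLD}
dY_t = -g(Y_t)\,dt + \sqrt2\, A(Y_t)\,dB_t,
\end{equation}
driven by a standard Brownian motion $B_t$.
The dynamics is designed to leave $\tilde\nu = (\nabla\phi)_\#\nu$ invariant.
This standard fact is part of the set-up in~\citet{LTVW22}; Appendix~\ref{App:Cts} recalls why it holds.

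\subsection{Wasserstein distance}

Let $\rho_k$ and $\tilde\rho_k$ be the laws of $x_k$ and $y_k$.
The error is measured by
\[
W_{2,\phi}(\rho_k,\nu) = W_2(\tilde\rho_k,\tilde\nu) = \inf \Lt{y - Y},
\]
where the infimum runs over couplings of $y \sim \tilde\rho_k$ and $Y \sim \tilde\nu$.
Every statement below about the dual iterates is therefore also a statement about the primal iterates in $W_{2,\phi}$.

\section{Main Result: Convergence of MLA}

The hypotheses are those of~\citet{LTVW22}, in their dual form.
For all $y,y' \in \R^d$:
\begin{enumerate}
\item[{\bf (A1)}] {\bf Modified self-concordance:} $\|A(y') - A(y)\|_{\HS} \le \sqrt\alpha\, \|y'-y\|$.
\item[{\bf (A2)}] {\bf Relative smoothness:} $\|g(y') - g(y)\| \le M \|y'-y\|$.
\item[{\bf (A3)}] {\bf Relative strong convexity:} $\langle g(y') - g(y), y'-y\rangle \ge m\|y'-y\|^2$, where $0 < m \le M$.
\end{enumerate}
We also use their two measures of the size of the problem,
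\[
U = \sqrt{4\,\E_{\tilde\rho_0}\|y\|^2 + 6\,\E_{\tilde\nu}\|y\|^2},
\qquad
V = \|y^*\| + \|A(y^*)\|_{\HS} + \frac{\|g(y^*)\|}{M}.
\]
They take $y^* = \nabla\phi(\arg\min f)$; here $y^*$ may be any point of $\R^d$.

\begin{theorem}\label{Thm:Main}
Suppose {\bf (A1)}--{\bf (A3)} hold with $\alpha < m$, and let
\[
h_{\max} = \min\left\{ \frac{1}{M^2},\ \frac{(m-\alpha)^2}{128\, M^2 (1+2\alpha)} \right\},
\qquad
C = \frac{8M\sqrt{1+2\alpha}}{m-\alpha}\,(U+V).
\]
For every initial law, every $0 < h \le h_{\max}$ and every $k \ge 0$, MLA~\eqref{Eq:MLA} satisfies
\[
W_2(\tilde\rho_k,\tilde\nu) \le e^{-(m-\alpha)hk}\, W_2(\tilde\rho_0,\tilde\nu) + C\sqrt{2h}.
\]
\end{theorem}

The proof is in Section~\ref{Sec:Proof}.
Making each term on the right at most $\epsilon/2$ gives the mixing time.

\begin{corollary}\label{Cor:Main}
Under the same hypotheses, let $\epsilon > 0$ and $h = \min\{h_{\max}, \epsilon^2/(8C^2)\}$.
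Then $W_2(\tilde\rho_k,\tilde\nu) \le \epsilon$ whenever
$k \ge \frac{1}{(m-\alpha)h} \log \frac{2W_2(\tilde\rho_0,\tilde\nu)}{\epsilon}$.
For small $\epsilon$, this number of iterations is
\[
\tilde O\left( \frac{M^2(1+2\alpha)(U+V)^2}{(m-\alpha)^3\,\epsilon^2} \right).
\]
\end{corollary}

\subsection{Discussion of result}

Theorem~\ref{Thm:Main} contains Theorem~3.1 of~\citet{LTVW22}, whose bound is
$\sqrt2\, e^{-(m-\alpha)hk}\, W_2(\tilde\rho_0,\tilde\nu) + C_{\MLA}\sqrt{2h}$.
By the explicit formulas in their Section~4.3, their maximum step size is at most
\[
\min\left\{ \frac{1}{M^2+4\alpha},\ \frac{(m-\alpha)^2}{128\,\big(20M(1+4\alpha)\big)^2} \right\} \le h_{\max},
\]
and their constant satisfies
\[
C_{\MLA} \ge \frac{2M(1+4\alpha)}{m-\alpha}\,\big(28\,V + 20\sqrt2\,U\big) \ge 7C.
\]
They count $U$ and $V$ as $O(\sqrt d)$.
With that convention, $C = O\big(M\sqrt{(1+2\alpha)d}/(m-\alpha)\big)$ and the mixing time is $\tilde O(d/\epsilon^2)$.
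Both $C$ and $C_{\MLA}$ depend on the initial law through $U$.
Appendix~\ref{App:Example} shows that some such dependence is necessary at the exact rate $m-\alpha$.

Mean-square analysis has since been streamlined by~\citet[Theorem~1.1]{AC24}.
Their version still asks for four one-step estimates (weak error, strong error, contraction and deviation), and for control of the local errors along all the iterates.
Separating weak from strong errors is what allows such frameworks to treat higher-order schemes.
For MLA it is unnecessary, because in It\^o's formula the mismatch between the two noise coefficients enters only through its square.
The same observation explains the persistent term in~\citet[Theorem~3.1]{ZPFP20}: there the mismatch adds $O(h)$ to the distance at each step, and these contributions accumulate over about $1/h$ steps.

The individual tools we use are not new.
The coupling with a stationary diffusion is that of~\citet{D17} and~\citet{ZPFP20}.
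Comparing a diffusion with the continuous interpolation of its Euler scheme is the classical route to strong convergence on a finite horizon; see~\citet{HMS02}.
Long-time analyses with multiplicative noise, such as~\citet{BSY16} and~\citet{PP23}, also rely on a Lyapunov argument for the moments of the scheme.
Bounding an error by a fraction of itself is a familiar device as well, used for sampling bias by~\citet{DE24}.
Our contribution is to apply that device to the step length $\delta$.
A single differential inequality then gives the stability of the scheme, its bias and the exact rate all at once.

\section{Proof of main result}
\label{Sec:Proof}

We build the coupling in Section~\ref{Sec:Coupling}, state the two estimates in Section~\ref{Sec:Two}, and combine them in Section~\ref{Sec:End}.
Throughout, the hypotheses of Theorem~\ref{Thm:Main} are in force, and we assume $U < \infty$, since otherwise there is nothing to prove.
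Put
\[
\beta = m-\alpha, \qquad K = \frac{4M}{\beta} \ge 1, \qquad \eta = \sqrt{2(1+2\alpha)h}.
\]
The condition $h \le h_{\max}$ says exactly that $Mh \le \sqrt h$ and $K\eta \le \frac12$.

\subsection{Coupling MLA with the stationary dynamics}
\label{Sec:Coupling}

Let $(y_0,Y_0)$ be an optimal coupling of $\tilde\rho_0$ and $\tilde\nu$, independent of the Brownian motion $B$.
Let $Y_t$ solve~\eqref{Eq:MLD} from $Y_0$, so that $Y_t \sim \tilde\nu$ for all $t$.
Run MLA with $z_j = (B_{(j+1)h} - B_{jh})/\sqrt h$, and join $y_j$ to $y_{j+1}$ by the continuous path
\begin{equation}\label{Eq:Interp}
\bar Y_t = y_j - (t-jh)\, g(y_j) + \sqrt2\, A(y_j)\,(B_t - B_{jh}),
\qquad jh \le t \le (j+1)h.
\end{equation}
Fix $k \ge 1$, and define the {\bf error} and the {\bf step length} by
\[
u(t) = \Lt{\bar Y_t - Y_t},
\qquad
\delta = \max_{0 \le j < k}\ \sup_{jh \le t \le (j+1)h} \Lt{\bar Y_t - y_j}.
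\]
Since $g$ and $A$ are Lipschitz, $\sup_{t \le kh}\|Y_t\|$ is square integrable by the usual existence theorem for SDEs, and so is $\sup_{t \le kh}\|\bar Y_t\|$ by induction on the steps.
In particular, $u$ is continuous and $\delta$ is finite.

\subsection{Error and step length}
\label{Sec:Two}

Each of the following lemmas takes one paragraph to prove; see Appendix~\ref{App:Proofs}.

\begin{lemma}\label{Lem:Error}
For $0 \le t \le kh$ we have $u(t) \le e^{-\beta t} u(0) + K\delta$.
\end{lemma}

\begin{lemma}\label{Lem:Step}
We have $\delta \le \eta\,\big(V + \Lt{Y_0} + \max_{0 \le j < k} u(jh)\big)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{Thm:Main}: Combining the two bounds}
\label{Sec:End}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
The case $k = 0$ is trivial, so let $k \ge 1$.
Since $(a+2b)^2 \le 3a^2 + 6b^2$, we have $\Lt{Y_0} + u(0) \le \Lt{y_0} + 2\Lt{Y_0} \le U$.
Substituting Lemma~\ref{Lem:Error} into Lemma~\ref{Lem:Step} therefore gives
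\[
\delta \le \eta\,(V + U + K\delta) \le \eta\,(U+V) + \tfrac12\delta,
\]
so $\delta \le 2\eta\,(U+V)$.
By Lemma~\ref{Lem:Error} again,
\[
W_2(\tilde\rho_k,\tilde\nu) \le u(kh) \le e^{-\beta hk} u(0) + 2K\eta\,(U+V)
= e^{-\beta hk}\, W_2(\tilde\rho_0,\tilde\nu) + C\sqrt{2h}. \qedhere
\]
\end{proof}

\section{Discussion}

The mirror structure enters the proof only through the invariance of $\tilde\nu$.
The same bound thus holds for the Euler scheme of any SDE that satisfies {\bf (A1)}--{\bf (A3)} with $\alpha < m$, with its stationary law in place of $\tilde\nu$.

We have not weakened the hypotheses.
\citet{LTVW22} ask whether ordinary self-concordance can replace {\bf (A1)}, and our argument, which works with Euclidean distance in the dual space, does not address this.
Nor have we improved the order $\sqrt h$.
For ULA, \citet{PW26} obtain a bias of order $h$ with no assumption on third derivatives, and one may ask whether MLA has the same property under {\bf (A1)}--{\bf (A3)}.

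\appendix

\section{Mirror Langevin Dynamics in Continuous Time}
\label{App:Cts}

For completeness we verify two background facts that~\citet{LTVW22} use without proof in their argument.
Neither concerns the algorithm.
Assume {\bf (A1)}--{\bf (A3)} with $\beta = m-\alpha > 0$, and let
$L\psi = -\langle g, \nabla\psi\rangle + \Tr(AA^\top\nabla^2\psi)$ be the generator of~\eqref{Eq:MLD}.

\paragraph{The target is stationary.}
We use the following classical criterion (\citealp{E82}; \citealp[Theorem~4.9.17]{EK86}).
For an SDE on $\R^d$ with Lipschitz coefficients and generator $L$, a probability measure $\mu$ is stationary if $\int L\psi\,d\mu = 0$ for all $\psi \in C_c^\infty(\R^d)$.
Here $\nabla f = g \circ \nabla\phi$ and $\nabla^2\phi = (AA^\top) \circ \nabla\phi$ are continuous, so $f$ is $C^1$ and $\nabla\phi$ is a $C^1$ diffeomorphism.
Hence the vector field $e^{-f(x)}\,(\nabla\psi)(\nabla\phi(x))$ is $C^1$ with compact support in $\X$.
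Its divergence is $e^{-f(x)}\,(L\psi)(\nabla\phi(x))$ and integrates to zero, which gives $\int L\psi\,d\tilde\nu = 0$.

\paragraph{The target has a finite second moment.}
By {\bf (A1)} and {\bf (A3)}, there is a constant $c > 0$ such that
\[
L\|y\|^2 \le -2m\|y\|^2 + 2\|g(0)\|\,\|y\| + 2\big(\|A(0)\|_{\HS} + \sqrt\alpha\,\|y\|\big)^2 \le \beta\,(c - \|y\|^2).
\]
Thus $\E[\|Y_t\|^2 \mid Y_0 = y] \le e^{-\beta t}\|y\|^2 + c$.
By stationarity, for every $n$,
\[
\E_{\tilde\nu} \min\{\|y\|^2, n\} \le \E_{\tilde\nu} \min\{e^{-\beta t}\|y\|^2 + c,\ n\}.
\]
Letting $t \to \infty$ and then $n \to \infty$ gives $\E_{\tilde\nu}\|y\|^2 \le c$.
So $U$ is finite whenever $\tilde\rho_0$ has a finite second moment.

\section{Proofs of Lemmas}
\label{App:Proofs}

\subsection{Proof of Lemma~\ref{Lem:Error}: The step length controls the error}

\begin{proof}
Let $j < k$ and $jh < t < (j+1)h$.
Apply It\^o's formula to $\|\bar Y_t - Y_t\|^2$, using~\eqref{Eq:MLD} and~\eqref{Eq:Interp}.
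The stochastic integral has mean zero by the square integrability noted in Section~\ref{Sec:Coupling}, so
\begin{align*}
\frac12 \frac{d}{dt} u^2
&= -\E\langle \bar Y_t - Y_t,\ g(y_j) - g(Y_t)\rangle + \E\|A(y_j) - A(Y_t)\|_{\HS}^2 \\
&\le -m u^2 + M\delta u + \alpha\,(u+\delta)^2.
\end{align*}
For the drift term we applied {\bf (A3)} to $g(\bar Y_t) - g(Y_t)$, and {\bf (A2)} with Cauchy--Schwarz to $g(y_j) - g(\bar Y_t)$.
For the noise term we used {\bf (A1)} and $\Lt{y_j - Y_t} \le u + \delta$.
At times when $u > K\delta$ we have $u > \delta$, hence $(u+\delta)^2 \le u^2 + 3\delta u$.
Dividing by $u$ and using $M + 3\alpha \le 4M = \beta K$, we get
\[
u' \le -\beta u + (M+3\alpha)\,\delta \le -\beta\,(u - K\delta).
\]
So the continuous function $e^{\beta t}(u(t) - K\delta)$ is nonincreasing on every subinterval of $[0,kh]$ on which it is positive.
It therefore never exceeds $\max\{0,\ u(0) - K\delta\} \le u(0)$.
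\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Step}: The error controls the step length}

\begin{proof}
Let $j < k$ and $jh \le t \le (j+1)h$.
The Brownian increment in~\eqref{Eq:Interp} is independent of $y_j$.
Using this, and then {\bf (A1)} and {\bf (A2)},
\begin{align*}
\Lt{\bar Y_t - y_j}
&\le h\,\Lt{g(y_j)} + \sqrt{2h}\,\Lt{A(y_j)} \\
&\le \big(Mh + \sqrt{2\alpha h}\big)\,\Lt{y_j - y^*} + h\,\|g(y^*)\| + \sqrt{2h}\,\|A(y^*)\|_{\HS} \\
&\le \eta\,\big(\Lt{y_j} + V\big),
\end{align*}
because $Mh + \sqrt{2\alpha h} \le (1+\sqrt{2\alpha})\sqrt h \le \eta$ and $\sqrt{2h} \le \eta$.
Finally, by stationarity, $\Lt{y_j} \le \Lt{Y_{jh}} + u(jh) = \Lt{Y_0} + u(jh)$.
\end{proof}

\section{Example: Dependence on the Initial Law}
\label{App:Example}

This appendix is not used in the proof.
It shows that no constant independent of $\tilde\rho_0$ can replace $C$ in Theorem~\ref{Thm:Main}, even if the first term carries the factor $\sqrt2$ of~\citet{LTVW22}.
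We will have $m = 1$, $M = 11$ and $0 < \alpha \le \frac12$.
Fix any $h > 0$ small enough to be admissible, in both theorems, for all such $\alpha$.

\paragraph{A matrix whose Euler steps contract slowly.}
Let $S$ be the shift on $\R^d$ given by $(Sy)_j = y_{j+1}$, where subscripts now denote coordinates and those outside $\{1,\dots,d\}$ are zero.
The matrix $G_0 = 4I + 4S + 2S^2$ satisfies $\|G_0\|_{\op} \le 10$ and
\[
\langle G_0 y, y\rangle = \|y\|^2 + \sum_{j \in \mathbb{Z}} (y_j + y_{j+1} + y_{j+2})^2 \ge \|y\|^2.
\]
Let $\zeta = e^{2\pi i/3}$, so that $4 + 4\zeta + 2\zeta^2 = 1 + i\sqrt3$.
Applied to the vector $(\zeta^j)_{j=1}^d$, the matrix $(I - hG_0)^k$ multiplies each of the first $d - 2k$ coordinates by $(1 - h - i\sqrt3\,h)^k$.
A real matrix has the same operator norm over $\R$ and $\mathbb{C}$, so for $d = 4k$,
\[
\|(I - hG_0)^k\|_{\op}^2 \ge \tfrac12\,(1 - 2h + 4h^2)^k.
\]
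Since $1 - 2h + 4h^2 > e^{-2h}$, we can fix $k$ for which $\|(I - hG_0)^k\|_{\op} > 2e^{-hk}$.
Now add small, distinct, positive numbers to the diagonal of $G_0$.
The resulting triangular matrix $G$ has distinct positive eigenvalues and satisfies
\[
\langle Gy, y\rangle \ge \|y\|^2, \qquad \|G\|_{\op} \le 11, \qquad \|(I - hG)^k\|_{\op} > 2e^{-hk}.
\]

\paragraph{A Gaussian target with this drift.}
Write $G = P\Lambda P^{-1}$ with $P$ real and $\Lambda$ positive diagonal.
On $\X = \R^d$ take
\[
\phi(x) = \tfrac12\, x^\top P P^\top x, \qquad f(x) = \tfrac12\, x^\top P\Lambda P^\top x.
\]
Then $g(y) = Gy$, the matrix $A$ can be taken constant, and $\tilde\nu$ is a centered Gaussian.
So {\bf (A1)}--{\bf (A3)} hold with $m = 1$, $M = 11$ and every $\alpha > 0$.
Choose $\alpha \le \frac12$ with $\sqrt2\, e^{\alpha hk} \le 1.9$.
Start MLA at the dual point $rw$, where $r > 0$ and $w$ is a unit vector at which $(I - hG)^k$ attains its norm.
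Comparing means gives
$W_2(\tilde\rho_k,\tilde\nu) \ge \|(I - hG)^k\, rw\| \ge 2e^{-hk} r$,
while $W_2(\tilde\rho_0,\tilde\nu) \le r + O(1)$ as $r \to \infty$.
Hence
\[
W_2(\tilde\rho_k,\tilde\nu) - \sqrt2\, e^{-(m-\alpha)hk}\, W_2(\tilde\rho_0,\tilde\nu) \ge 0.1\, e^{-hk}\, r - O(1).
\]
In this example the constant must therefore grow linearly in $r$, as $U$ does.

\end{document}
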